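\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{{\left\lceil #1 \right\rceil}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[On-line coloring of unit intervals with bandwidth]{A lower bound of $11/5$ for the on-line coloring of unit intervals with bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unit intervals can be colored on-line with competitive ratio $2$.
We show that this is impossible when the intervals have bandwidths.
For deterministic algorithms we raise the lower bound on the asymptotic competitive ratio from $2$ to $\frac{11}{5}$.
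We also prove a lower bound of $\frac{37}{18}$ for randomized algorithms that are told in advance, up to an additive constant, the optimal number of colors.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{on-line coloring of unit intervals with bandwidth} is a game between Presenter and Algorithm.
Presenter reveals closed intervals of length $1$ one at a time, each with a \emph{bandwidth} from $(0,1]$.
Algorithm has to give each interval a permanent color before it sees the next one.
At every point of the line, the intervals of one color may have total bandwidth at most $1$.
A set of intervals is \emph{$k$-colorable} if it has such a coloring with $k$ colors, and $OPT$ denotes the least such $k$.

A strategy for Algorithm is \emph{asymptotically $\varrho$-competitive} if it always uses at most $\varrho\cdot OPT+o(OPT)$ colors.
The \emph{asymptotic competitive ratio} of the problem is the infimum of the numbers $\varrho$ for which such a strategy exists.
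Algorithm is deterministic unless we say otherwise.
For a randomized Algorithm we count the expected number of colors on a sequence of intervals fixed in advance.

\subsection{Previous work}

Suppose first that all bandwidths are $1$.
For intervals of arbitrary length the competitive ratio is $3$, by a theorem of Kierstead and Trotter~\cite{KT}.
For unit intervals, Chrobak and \'Slusarek~\cite{CS} showed that First-Fit uses at most $2\cdot OPT-1$ colors.
Epstein and Levy~\cite{EL} proved a lower bound of $\frac32$ in this case, and Curbelo~\cite{Cur} recently raised it to $\frac85$.

Bandwidths were introduced by Adamy and Erlebach~\cite{AE}.
For intervals of arbitrary length there is a $10$-competitive algorithm~\cite{Nar,AFLN}.
Epstein and Levy~\cite{EL} showed that bandwidths make this problem strictly harder, by proving a lower bound greater than $3$.
Mikos~\cite{Mik} obtained a lower bound of $4.1626$.

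For unit intervals with bandwidth, Epstein and Levy~\cite{EL} gave an asymptotically $3.178$-competitive algorithm and a lower bound of $1.831$.
Mikos~\cite{Mik} showed that Presenter can force $2k-1$ colors on a $k$-colorable set.
This is exactly the guarantee of First-Fit without bandwidths.
Thus these results leave open whether bandwidths make the unit problem any harder.

\subsection{Our result}

We show that they do.
The asymptotic competitive ratio for the on-line coloring of unit intervals with bandwidth is at least $\frac{11}{5}$ (Theorem~\ref{thm:main}).
It remains at least $\frac{37}{18}>2$ if Algorithm is randomized and knows a number $k$ with $k\leq OPT\leq k+2$ before the game starts (Theorem~\ref{thm:random}).
These bounds do not determine the ratio, and we do not improve any bound for intervals of arbitrary length.

We start from the strategy of Mikos~\cite{Mik}.
It uses the separation technique of Epstein and Levy~\cite{EL} to make $k$ colors stick out of a clique of intervals with tiny bandwidth.
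These colors are then lost for intervals of bandwidth $1$ placed next to the clique.
We put a second clique on the other side of those intervals, and play in it a hard instance of on-line bin packing with items of size at most $\frac12$.
Every color wasted in the second clique is made to stick out too, which costs Presenter at most about half of a color.

The item sizes $\frac14+\eps$ and $\frac13+\eps$ come from the parametric lower bounds for bin packing~\cite{Gal}, and our use of weights follows~\cite{BBG}.
A separation shared by several cliques also appears in~\cite{Cur}.
All proofs below are self-contained.

\section{Unit intervals coloring}\label{sec:main}

Fix $n\in\mathbb{N}_+$ and let $\eps=\frac{1}{36n}$.
An interval of bandwidth $\eps$ is called \emph{small}.
Our strategies consist of a \emph{separation phase} and a \emph{final phase}.
We describe the geometry of both phases first, and choose the bandwidths later.

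During the separation phase Presenter keeps two numbers $l<r$, initially $l=0$ and $r=1$.
In each round Presenter sets $x=\frac12(l+r)$ and introduces either the \emph{left interval} $[x-1,x]$ or the \emph{right interval} $[x+1,x+2]$.
The interval becomes \emph{marked} if Algorithm gives it a color that has not been used before.
Then Presenter changes one of the two numbers according to Table~\ref{tab:update}.

\begin{table}[ht]
\caption{The update after a round of the separation phase.}
\label{tab:update}
\begin{tabular}{|l|c|c|}\hline
 & marked & not marked \\ \hline
left interval & $r:=x$ & $l:=x$ \\ \hline
right interval & $l:=x$ & $r:=x$ \\ \hline
\end{tabular}
\end{table}

When the separation phase ends, let $p=\frac12(l+r)$.
We call $[p,p+1]$ the \emph{central interval}.

\begin{lemma}\label{lem:geometry}
All left intervals contain the point $0$, and all right intervals contain the point $2$.
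No left interval meets a right interval.
A left or right interval meets the central interval if and only if it is marked.
\end{lemma}

\begin{proof}
The first two statements hold because $0<x<1$ in every round.
The left interval $[x-1,x]$ meets $[p,p+1]$ exactly when $x\geq p$.
The right interval $[x+1,x+2]$ meets it exactly when $x\leq p$.
During the game $l$ never decreases and $r$ never increases, and at the end $l<p<r$.
Hence $x>p$ for a round that set $r:=x$, and $x<p$ for a round that set $l:=x$.
The last statement now follows from Table~\ref{tab:update}.
\end{proof}

\begin{definition}
Let $0\leq g\leq k$ be integers.
A position of the separation phase is \emph{$(k,g)$-packed} if
\begin{enumerate}
\item all left intervals are small and their total bandwidth is $k$, and
\item the right intervals have a coloring with colors $1,\ldots,k+1$ in which every marked interval that is not small has one of the colors $1,\ldots,g$.
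\end{enumerate}
\end{definition}

The final phase starts from a $(k,g)$-packed position.
Presenter introduces $k-g$ copies of the central interval, each with bandwidth $1$.
There is one exception: if more than $36n$ small intervals are marked, the final phase is \emph{skipped} and the game ends at once.

\begin{lemma}\label{lem:final}
Suppose that the separation phase ends in a $(k,g)$-packed position in which Algorithm has used $m$ colors.
At the end of the game $k\leq OPT\leq k+2$.
If the final phase is skipped, then $m>36n$.
Otherwise, Algorithm uses $m+k-g$ colors in total.
\end{lemma}

\begin{proof}
The left intervals alone need $k$ colors.
For the upper bound, give each of the colors $1,\ldots,k$ to $36n$ left intervals, and color the right intervals as in the definition.
If the final phase is skipped, this colors all intervals.
Otherwise, move all marked small intervals to the color $k+2$.
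Their total bandwidth is at most $36n\eps=1$.
Now no marked interval has a color from $g+1,\ldots,k$.
By Lemma~\ref{lem:geometry}, we can give these colors to the $k-g$ central intervals.

In the coloring built by Algorithm, each of the $m$ colors appears on exactly one marked interval.
So $m>36n$ if the final phase is skipped.
If it is played, each central interval has bandwidth $1$ and meets all marked intervals and all other central intervals.
Therefore each of them gets a new color.
\end{proof}

We now choose the bandwidths.
The separation phase has up to three subphases, given in Table~\ref{tab:strategy}.
In the $i$-th subphase Presenter first adds small left intervals until the total bandwidth of all left intervals is $k_i$.
Only then Presenter introduces the right intervals of this subphase.

\begin{table}[ht]
\caption{The three subphases.}
\label{tab:strategy}
\renewcommand{\arraystretch}{1.25}
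\begin{tabular}{|l|c|c|c|}\hline
$i$ & $1$ & $2$ & $3$ \\ \hline
$k_i$ & $n$ & $4n$ & $12n$ \\ \hline
number of new right intervals & $36n^2$ & $12n$ & $24n$ \\ \hline
their bandwidth & $\eps$ & $\frac14+\eps$ & $\frac13+\eps$ \\ \hline
\end{tabular}
\end{table}

Let $m_i$ be the number of colors used by Algorithm up to the end of the $i$-th subphase.
Let $q_i$ be the number of right intervals marked in that subphase.
When its first right interval arrives, the left intervals already carry at least $k_i$ colors.
Each marked right interval then adds a new color, so
\begin{equation}\label{eq:marks}
q_i\leq m_i-k_i .
\end{equation}

\begin{lemma}\label{lem:packed}
After the $i$-th subphase the position is $(k_i,g_i)$-packed, where
\[
g_1=0,\qquad g_2=\ceil{q_2/3},\qquad g_3=\max\{q_2,\ceil{q_3/2}\}.
\]
\end{lemma}

\begin{proof}
We have $g_i\leq k_i$, since $q_2\leq 12n$ and $q_3\leq 24n$.
It remains to color the right intervals.
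After the first subphase they are all small and fit into $n$ colors.

After the second subphase, give each of $4n$ colors three intervals of bandwidth $\frac14+\eps$ and $9n-3$ small intervals.
The total bandwidth of each color is $1$.
The remaining $12n$ small intervals fit into one more color.
Distribute the intervals of bandwidth $\frac14+\eps$ so that the marked ones come first.
They then occupy the first $g_2$ colors.

After the third subphase, give each of $12n$ colors two intervals of bandwidth $\frac13+\eps$, one of bandwidth $\frac14+\eps$, and $3n-3$ small intervals.
Again the total bandwidth of each color is $1$.
The remaining $36n$ small intervals fit into one more color.
For each of the two larger bandwidths, distribute the marked intervals first.
They then occupy the first $g_3$ colors.
\end{proof}

The next lemma shows that Algorithm cannot be economical in all three subphases.

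\begin{lemma}\label{lem:weights}
If all three subphases are played, then $m_1+m_2+2m_3\geq 40n$.
\end{lemma}

\begin{proof}
Give weight $4\eps$ to every small right interval, and weight $1$ to every other right interval.
Left intervals have no weight.
The total weight is $4n+12n+24n=40n$.

The right intervals share a point, so those of one color have total bandwidth at most $1$.
The weight of an interval is at most four times its bandwidth, so every color has weight at most $4$.
A color first used in the second subphase holds only right intervals of bandwidth greater than $\frac14$, so its weight is at most $3$.
A color first used in the third subphase holds only right intervals of bandwidth greater than $\frac13$, so its weight is at most $2$.
Thus
\[
40n\leq 4m_1+3(m_2-m_1)+2(m_3-m_2)=m_1+m_2+2m_3 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\in\mathbb{N}_+$, Presenter has a strategy in the on-line coloring of unit intervals with bandwidth with the following outcome.
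For some $k\in\{n,4n,12n\}$, which may depend on the moves of Algorithm, we have $k\leq OPT\leq k+2$ and Algorithm uses at least $\frac{11}{5}k-1$ colors.
Hence the asymptotic competitive ratio for deterministic algorithms is at least $\frac{11}{5}$.
\end{theorem}

\begin{proof}
Presenter ends the separation phase after the first subphase if $m_1\geq\frac65n$.
If not, Presenter plays the second subphase, and ends the separation phase there if $m_2\geq\frac{26}{5}n$.
Otherwise the third subphase is played as well.

Let $i$ be the last subphase played and let $k=k_i$.
Presenter enters the final phase with $g=g_i$.
Lemmas~\ref{lem:final} and~\ref{lem:packed} give $k\leq OPT\leq k+2$.
If the final phase is skipped, Algorithm has used more than $36n\geq 3k$ colors.
So assume that it is played.
Then Algorithm uses $N=m_i+k_i-g_i$ colors.

If $i=1$, then $N=m_1+n\geq\frac{11}{5}k_1$.

If $i=2$, then $g_2\leq\frac13(m_2-4n+2)$ by \eqref{eq:marks}.
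Hence
\[
N\geq \frac23m_2+\frac{16}{3}n-\frac23\geq\frac{44}{5}n-\frac23=\frac{11}{5}k_2-\frac23 .
\]

If $i=3$, then $m_1<\frac65n$ and $m_2<\frac{26}{5}n$, so Lemma~\ref{lem:weights} gives $m_3>\frac{84}{5}n$.
By \eqref{eq:marks},
\[
q_2\leq m_2-4n<\frac65n<\frac{m_3-12n}{2}
\qquad\text{and}\qquad
\ceil{\frac{q_3}{2}}\leq\frac{m_3-12n+1}{2}.
\]
Thus $g_3\leq\frac12(m_3-12n+1)$, and
\[
N\geq\frac12m_3+18n-\frac12>\frac{132}{5}n-\frac12=\frac{11}{5}k_3-\frac12 .
\]

In every case $k\geq n$, so the bound on the ratio follows as $n\to\infty$.
\end{proof}

\section{Known optimum and randomization}

The strategy above reacts to the colors chosen by Algorithm, and it keeps the final value of $OPT$ hidden.
A bound greater than $2$ survives without either advantage.

\begin{theorem}\label{thm:random}
Let $k$ be a positive multiple of $3$, and let Algorithm be randomized and know $k$.
There is a fixed sequence of unit intervals with bandwidth such that $k\leq OPT\leq k+2$ and the expected number of colors used by Algorithm is at least $\frac{37}{18}k-1$.
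\end{theorem}

\begin{proof}
Let $k=3n$.
Assume first that Algorithm is deterministic, and let Presenter place and mark intervals as in Section~\ref{sec:main}.
Presenter introduces small left intervals of total bandwidth $k$, and then $36n^2$ small right intervals.
Let $m_0\geq k$ be the number of colors used so far.
The separation phase continues in one of two \emph{branches}:
\begin{itemize}
\item[(a)] $6n$ right intervals of bandwidth $\frac13+\eps$;
\item[(b)] $4n$ right intervals of bandwidth $\frac12$.
\end{itemize}
Let $m_a$ and $m_b$ be the numbers of colors used at the end of the separation phase in the two branches.

Consider one branch, and let $m$ be the corresponding number.
Exactly $q=m-m_0\leq m-k$ marked intervals are not small.
We claim that the position is $(k,\ceil{q/2})$-packed.
In branch (a), give each of $3n$ colors two intervals of bandwidth $\frac13+\eps$ and $12n-2$ small intervals.
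The remaining $6n$ small intervals take one more color.
In branch (b), use $2n$ colors for the intervals of bandwidth $\frac12$ and $n$ further colors for the small ones.
In both cases we distribute the marked intervals first, which proves the claim.

Presenter now enters the final phase.
By Lemma~\ref{lem:final}, the total number of colors used by Algorithm is at least
\begin{equation}\label{eq:branch}
m+k-\frac{m-k+1}{2}=\frac{m+3k-1}{2}.
\end{equation}
This bound holds also when the final phase is skipped, because then $m>12k$.

Next, take one of the first $m_0$ colors.
Let $t$ be the total bandwidth of its small right intervals.
Let $\alpha$ be the number of intervals it receives in branch (a), and $\beta$ the number it receives in branch (b).
The capacity of the color gives the bounds in Table~\ref{tab:cases}, and in every column
\[
3t+\tfrac12\alpha+\beta\leq 3 .
\]

\begin{table}[ht]
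\caption{Upper bounds on $\alpha$ and $\beta$.}
\label{tab:cases}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$t$ & $0$ & $(0,\frac13]$ & $(\frac13,\frac12]$ & $(\frac12,\frac23]$ & $(\frac23,1]$ \\ \hline
$\alpha$ & $2$ & $2$ & $1$ & $1$ & $0$ \\ \hline
$\beta$ & $2$ & $1$ & $1$ & $0$ & $0$ \\ \hline
\end{tabular}
\end{table}

A color first used in a branch holds at most two intervals of that branch.
Summing over the first $m_0$ colors, we therefore get
\[
3n+\tfrac12\bigl(6n-2(m_a-m_0)\bigr)+\bigl(4n-2(m_b-m_0)\bigr)\leq 3m_0 ,
\]
that is, $m_a+2m_b\geq 10n$.
Let $N_a$ and $N_b$ be the total numbers of colors used in the two branches.
By \eqref{eq:branch},
\begin{equation}\label{eq:average}
\frac13N_a+\frac23N_b\geq\frac12\Bigl(\frac{10}{3}n+3k-1\Bigr)=\frac{37}{18}k-\frac12 .
\end{equation}

It remains to make the sequence independent of the moves of Algorithm.
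The positions of the intervals depend on these moves only through the marks, so Presenter can guess the marks.
Presenter plays $h$ translated copies of the construction in disjoint parts of the line, making each round of the separation phase in all copies before the next round.
Whether an interval is marked is now decided by a fair coin.
The two branches share the coins of their common beginning, and use independent coins afterwards.
In each copy the final phase is determined by the guessed marks, with $q$ equal to the number of marked intervals that are not small.
Lemma~\ref{lem:geometry} and our colorings with $k+2$ colors are valid for an arbitrary choice of marks.
So $k\leq OPT\leq k+2$ for every outcome of the coins.

Fix the random choices of Algorithm, which makes it deterministic.
Call a coin \emph{correct} if it marks its interval exactly when the color of that interval is new in its copy.
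Order the coins as their intervals are presented, with branch (a) before branch (b).
The color of an interval is determined by the coins that precede its own coin.
Hence each coin is correct with probability $\frac12$, whatever the earlier coins were.
It follows that the coins are correct independently of each other.

Let $s$ be the number of coins of one copy, counting both branches.
It depends only on $n$.
With probability $1-(1-2^{-s})^h$ all coins of some copy are correct.
In that copy both branches follow the marking rule of Section~\ref{sec:main}, so \eqref{eq:average} holds already for the colors used there.
For $h$ large enough in terms of $n$ we obtain
\[
\mathbb{E}\Bigl[\tfrac13N_a+\tfrac23N_b\Bigr]\geq\frac{37}{18}k-1 ,
\]
where the expectation is over the coins of Presenter.
This holds for all random choices of Algorithm, and so also on average over them.
Therefore some outcome of the coins and one of the two branches give the required sequence.
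\end{proof}

\end{document}
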